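# Annealing the Target Makes MMD Gradient Flow Converge Globally

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient flow of the maximum mean discrepancy (MMD) descends a non-convex functional. For smooth kernels and general targets, its published global convergence guarantees assume inequalities along the trajectory that cannot be checked in advance. We show that no such assumption is needed when noise is injected into the data and then slowly removed. On the torus and the sphere, in any dimension and for every invariant characteristic $C^4$ kernel, the resulting deterministic flow comes within Wasserstein distance $O(\varepsilon)$ of every target. One schedule serves all targets. Its duration is determined by the spectrum of the kernel, and on the torus a lower bound of the same form holds. For smooth positive targets the densities converge in every Sobolev norm, and the particles follow in the limit the probability-flow ODE of a diffusion model, whatever the kernel. For these targets, $n$ steps of constant size with $O(n^2)$ particles and samples give squared MMD $O(1/n)$.

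## 1 Introduction

We study the problem of moving a distribution $\nu$ onto a target $\mu$ by following the gradient of the MMD witness function. Arbel, Korba, Salim and Gretton [1] constructed this flow and asked when it reaches its global optimum. They proved descent up to a barrier, and convergence at rate $1/t$ if a negative Sobolev distance to the target stays bounded. They also proposed to inject noise into the gradient, and proved convergence if the noise level satisfies a gradient dominance inequality at every step. Neither hypothesis can be read from the kernel and the target.

The question matters in two areas. In generative modelling, the flow is the simplest model of training against a kernel critic. In the theory of neural networks, it is the large-width limit of gradient descent on a well-specified regression problem [1, Appendix F]. In the second case the architecture dictates the kernel, so a useful guarantee should not depend on a special kernel or a small bandwidth.

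Later analyses of noise injection [3], adaptive bandwidths [13] and regularized witnesses [4, 24] still impose conditions on the trajectory, and the global optimality theorem of [6] assumes that the flow converges. Unconditional results cover particular regimes. On the torus, the Coulomb kernel gives global convergence [2, 7], and smoother Riesz kernels give local convergence [7]. An entropy inequality handles the uniform target [17]. One can also give up pure transport, either by letting mass jump [9, 21] or by adding an annealed diffusion, for which the general rate is $O(\log\log t/\log t)$ [5].

Our main contribution is to show that pure transport suffices, for every invariant characteristic kernel and every target, if the target is introduced slowly. We keep the kernel and the update rule of the plain flow, and replace $\mu$ by a path $(\mu_s)_{s\in[0,1]}$ traversed in time $T$. Section 2 defines this flow. Section 3 proves that it tracks the path in strong norms, with constants that do not depend on the kernel. The kernel enters through a single number, its smallest eigenvalue $\kappa(L)$ on frequencies up to $L$. Accuracy $O(\varepsilon)$ is reached for all targets in time $\varepsilon^{-p}/\kappa(\varepsilon^{-p})$. We know of no published guarantee of this generality for a deterministic MMD flow. Section 4 treats finitely many particles, samples and steps.

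Annealing the data is not a new device. It underlies diffusion models [22], it has been used for adversarial training [19], and noised data serve to learn the kernel of an MMD flow in [10]. Prescribed paths can also be followed by solving a kernel linear system at each step [18]. What we prove is that ordinary MMD descent follows the path by itself. The closest analysis is [7], which uses high-order energy estimates specific to Riesz kernels. We couple two energies so that no regularity of the spectrum is needed, in the spirit of uniform estimates for singular limits [15].

## 2 Gradient flow of the MMD with a moving target

### 2.1 Construction of the flow

Let $\mathcal X$ be the torus $\mathbb R^d/2\pi\mathbb Z^d$ or the unit sphere $\mathbb S^d$, with $d\ge1$. Densities are taken with respect to the uniform probability measure, which is therefore written $1$. Appendix A collects the background that we use.

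**Maximum Mean Discrepancy.** The kernel $k$ is always invariant, characteristic and of class $C^4$ (Appendix B). Periodized Gaussian kernels of any bandwidth qualify, as do sufficiently smooth periodized Matérn kernels. Let $\mathcal H$ be the RKHS of $k$, and set
$$K\sigma=\int k(\cdot,y)\,d\sigma(y),\qquad f_{\mu,\nu}=K(\nu-\mu),\qquad \mathcal F(\nu)=\tfrac12\mathrm{MMD}^2(\mu,\nu)=\tfrac12\|f_{\mu,\nu}\|_{\mathcal H}^2 .$$
On the torus, let $V_\ell$ be the space of real trigonometric polynomials with frequencies $|\xi|_1=\ell$. On the sphere, let it be the space of spherical harmonics of degree $\ell$. For $L\ge1$, define
$$\kappa(L)=\text{the smallest eigenvalue of $K$ on }\textstyle\bigoplus_{1\le\ell\le L}V_\ell .$$
It is positive because $k$ is characteristic. We assume nothing about its decay.

**Annealed flow.** A *smooth path* is a family of probability densities $(\mu_s)_{s\in[0,1]}$ that is $C^\infty$ and strictly positive on $[0,1]\times\mathcal X$. Given a duration $T>0$, the annealed flow is
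$$\partial_t\nu_t=\operatorname{div}(\nu_t\nabla f_t),\qquad f_t=f_{\mu_{t/T},\nu_t},\qquad \nu_0=\mu_0,\qquad 0\le t\le T. \tag{1}$$
Equivalently, $\nu_t$ is the law of a particle with $\dot X_t=-\nabla f_t(X_t)$ and $X_0\sim\mu_0$.

**Proposition 1.** *Equation (1) has a unique solution, which is smooth and positive. Its minimum and each of its $C^r$ norms are controlled by $k$, $T$, $\min\mu_0$ and bounds on the derivatives of the path.*

The proof is in Appendix C. The path has its own velocity field $-\nabla\phi_s$, where $\phi_s$ is the mean-zero solution of
$$\partial_s\mu_s=\operatorname{div}(\mu_s\nabla\phi_s). \tag{2}$$
Elliptic regularity makes $\phi$ smooth. It appears only in the analysis.

### 2.2 Two annealing paths

Let $\mu$ be a smooth positive density for now.

**The noise path.** Set
$$\mu_s=e^{\log(1/s)\Delta}\mu,\qquad \mu_0=1. \tag{3}$$
On the torus, this is the law of $Y+\beta U$, with $Y\sim\mu$, $U$ standard Gaussian and $\beta^2=2\log(1/s)$. The eigenvalues of $-\Delta$ are integers, so (3) is a power series in $s$ and defines a smooth path. The heat equation gives
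$$-\nabla\phi_s=s^{-1}\nabla\log\mu_s. \tag{4}$$

This differs from the noise injection of [1] in one term. That scheme uses $\nabla K\nu(X+\beta U)-\nabla K\mu(X+\beta U)$, whose mean is the MMD gradient for a wider kernel and the same target. Our gradient is the mean of $\nabla K\nu(X)-\nabla K\mu(X+\beta U)$. The attraction to the data is blurred, and the repulsion between particles is left intact.

**The mixture path.** For any smooth positive $\nu_0$, set
$$\mu_s=(1-s)\nu_0+s\mu. \tag{5}$$
This curve is set aside in [1] because it teleports mass. Here it serves only as a moving target. The particles move continuously, driven by the witness $f_{\mu,\nu_t}-(1-t/T)f_{\mu,\nu_0}$.

## 3 Convergence properties of the annealed flow

### 3.1 Tracking a smooth path

We write $\|\cdot\|_m$ for the norm of the Sobolev space $H^m(\mathcal X)$.

**Theorem 2.** *Fix a smooth path and integers $m>d/2+1$ and $r\ge1$. There is a constant $C$ such that, for every kernel and all $T>0$ and $L\ge1$ with*
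$$\theta:=L^{-r}+\frac1{T\kappa(L)}\le\frac1C,$$
*the solution of (1) satisfies*
$$\sup_{s}\|\nu_{sT}-\mu_s\|_m^2+T\sup_s\mathrm{MMD}^2(\nu_{sT},\mu_s)+\int_0^1\|Tf_{sT}-\phi_s\|_{m+1}^2\,ds\le C\theta. \tag{6}$$
*The constant depends only on $\mathcal X$, $m$, $r$, a positive lower bound on the path, and bounds on finitely many of its derivatives.*

The proof is in Appendices D.1 and D.2. The endpoints of the path need not be close, and the bandwidth may be large compared with the features of the target.

The difficulty is that $K$ can be almost blind to high frequencies. The MMD therefore cannot control the density, yet descent relies on the density staying positive. We estimate the derivatives of the error in two norms at once. The kernel norm gives a dissipation that controls $m+1$ derivatives of the witness. A Sobolev estimate for the density seems to require $m+2$ derivatives. However, with the weight $1/\nu$, the term containing the extra derivative has a favourable sign, and the two estimates close.

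**Corollary 3.** *Let $\mu$ be a smooth positive density, and use the path (3) or (5). As $T\to\infty$:*

*(i) $\nu_T\to\mu$ in every Sobolev norm, and $\mathcal F(\nu_T)=o(1/T)$. If $1/\kappa(L)$ grows at most polynomially, then $\mathcal F(\nu_T)=O(T^{-2+\delta})$ for every $\delta>0$.*

*(ii) The map $X_0\mapsto X_T$ converges uniformly to the time-one map of $\dot x=-\nabla\phi_s(x)$.*

The limiting map does not depend on the kernel. For the noise path, (4) and (6) show that $-sT\nabla f_{sT}$ converges to the score $\nabla\log\mu_s$. The limit is thus the heat flow transport of [14], which is the probability-flow ODE of [22]. MMD descent recovers it without fitting a score model or inverting a matrix. For the mixture path, the limit is a variant of Moser's transport [20].

### 3.2 Global convergence for arbitrary targets

Now let $\mu$ be any probability measure. It may have atoms or a disconnected support. For $0<\varepsilon\le1/2$, set
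$$\mu^\varepsilon=(1-\varepsilon^2)\,e^{\varepsilon^2\Delta}\mu+\varepsilon^2,\qquad \mu_s=e^{\log(1/s)\Delta}\mu^\varepsilon. \tag{7}$$
The noise now stops at a level of order $\varepsilon$, and a fraction $\varepsilon^2$ of the data is replaced by uniform points. The flow starts from the uniform distribution.

**Theorem 4.** *There are constants $p$ and $C$, depending only on $\mathcal X$, with the following property. For every kernel, every probability measure $\mu$ and every*
$$T\ge\frac{\varepsilon^{-p}}{\kappa(\varepsilon^{-p})},$$
*the flow (1) along the path (7) satisfies*
$$W_2(\nu_T,\mu)\le C\varepsilon,\qquad \sup_s\|\nu_{sT}-\mu_s\|_\infty\le\varepsilon^2,\qquad \int_0^1\|Tf_{sT}-\phi_s\|_{C^2}^2\,ds\le\varepsilon^2 .$$

The proof of Theorem 2 would lose a factor exponential in a power of $1/\varepsilon$. Appendix D.3 avoids this loss by constructing an approximate solution whose defect is exponentially small.

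The duration is polynomial in $1/\varepsilon$ for Matérn kernels, and is $\exp(\mathrm{poly}(1/\varepsilon))$ for Gaussian kernels. The next result shows that this dependence on the spectrum is necessary.

**Proposition 5.** *On the torus, for every kernel and every $0<\varepsilon\le1/4$, there is a target $\mu=1+\cos(\xi\cdot x)$ with the following property. Start from the uniform distribution and use at time $t$ the target $1+c(t)\cos(\xi\cdot x)$, for any measurable schedule $c(t)\in[0,1]$. Then $W_2(\nu_T,\mu)\le\varepsilon$ requires*
$$T\ge\frac{4\varepsilon^2}{\kappa(1/(4\varepsilon))}.$$

These schedules include the noise and mixture paths run at any speed, as well as the plain flow. Hence, on the torus, annealing reaches all targets in polynomial time if and only if $1/\kappa$ is polynomially bounded.

So far the duration has been chosen in advance. Concatenating stages gives a single trajectory that converges exactly.

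**Corollary 6.** *Fix the kernel and a smooth positive $\nu_0$. In stage $j\ge1$, run (1) for a time $T_j$ along the mixture path from the current distribution to $e^{\Delta/j}\mu$. The durations $T_j$ can be chosen independently of $\mu$ so that $W_2(\nu_t,\mu)\to0$ as $t\to\infty$, for every probability measure $\mu$.*

Both statements are proved in Appendix D.4.

## 4 A sample-based algorithm

Choose a number of steps $n$ and a step size $\gamma$, and let $T=n\gamma$. Draw $N$ independent particles $X_0^i\sim\mu_0$ and iterate
$$X_{j+1}^i=\operatorname{pr}\big(X_j^i-\gamma\nabla f_{\hat\mu_j,\hat\nu_j}(X_j^i)\big),\qquad 0\le j<n. \tag{8}$$
Here $\hat\nu_j$ is the empirical measure of the particles, and $\hat\mu_j$ is that of $M$ independent samples from $\mu_{j/n}$. On the torus, points are lifted to $\mathbb R^d$ and $\operatorname{pr}$ is the identity. On the sphere, $\operatorname{pr}(x)=x/|x|$.

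The samples may depend on each other arbitrarily across steps, so one dataset can be reused throughout. Each step costs $O(N(M+N))$, as in [1]. Below, $\lambda\ge1$ is the smoothness constant of the kernel from Appendix B, and $\bar X^i_t$ solves $\dot{\bar X}^i_t=-\nabla f_t(\bar X^i_t)$ with $\bar X^i_0=X^i_0$. The points $\bar X_t^i$ are independent with law $\nu_t$.

**Theorem 7.** *Let $T\ge1$ and $\alpha\in(0,1)$, and consider either of two cases.*

*(i) The hypothesis of Theorem 2 holds with $m=\lfloor d/2\rfloor+2$ and $r=1$, and $R\ge1$ is a sufficiently large constant depending only on the path.*

*(ii) The hypothesis of Theorem 4 holds, and $R=\exp(C\log^2(1/\varepsilon))$ for a sufficiently large $C=C(\mathcal X)$.*

*Suppose that*
$$\gamma\le\frac1{400\lambda^2R^3},\qquad \min(N,M)\ge\frac{400\lambda^4R^2T^2}{\alpha}.$$
*Then, with probability at least $1-\alpha$,*
$$\max_{j\le n}\frac1N\sum_{i=1}^N|X^i_j-\bar X^i_{j\gamma}|^2\le\frac1{\lambda^2T},\qquad \mathrm{MMD}(\hat\nu_n,\nu_T)\le\frac2{\sqrt T}.$$
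*In case (i), with $\mu=\mu_1$, it follows that $\mathcal F(\hat\nu_n)\le5/(\gamma n)$. In case (ii), it follows that $\mathrm{MMD}(\hat\nu_n,\mu)\le C\lambda\varepsilon+2/\sqrt T$.*

The proof is in Appendix E. In case (i), the hypothesis holds for all large $n$, and the step size does not shrink with $n$. We obtain the $1/n$ rate of [1, Theorem 6] without its barrier, using $O(n^2)$ particles. In case (ii), the total cost for Matérn kernels is quasi-polynomial in $1/\varepsilon$, uniformly over targets.

The particle bound of [1, Theorem 9] grows exponentially with $T$. That growth is absent here because $\int_0^T\|\nabla^2f_t\|_\infty\,dt$ is bounded independently of $T$, and the remaining interaction is contractive to first order. This splitting is already present in the $\Lambda$-convexity of [1]. It is used for long-time particle bounds in [11], under assumptions on the mean-field trajectory. Theorems 2 and 4 prove the control that is needed here.

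Appendix F translates these results to student–teacher networks.

## 5 Conclusion

Moving the target slowly makes MMD descent globally convergent on the torus and the sphere, for every invariant characteristic $C^4$ kernel and with no hypothesis on the trajectory. The kernel sets the time scale, and the path determines the limiting transport. Our results do not assert convergence of the flow with a fixed target, or of the original noise injection. The constants and the exponent $p$ depend on the dimension. Extensions to $\mathbb R^d$, where densities have no positive lower bound, and to non-invariant kernels are left for future work.

---

# Appendix

Appendices A and B fix notation and assumptions, and Appendix C constructs the flow. Appendix D proves the results of Section 3, and Appendix E proves Theorem 7. Appendix F treats neural networks. Two auxiliary lemmas are in Appendix G.

## A Mathematical background

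**Invariant derivatives.** Let $(Z_\alpha)$ be the vector fields $\partial_i$ on the torus, or $x_i\partial_j-x_j\partial_i$ with $i<j$ on the sphere. They are skew-adjoint for the $L^2$ product $\langle\cdot,\cdot\rangle$. They preserve each $V_\ell$ and commute with $\Delta$ and $K$. Moreover,
$$\nabla a\cdot\nabla b=\sum_\alpha Z_\alpha a\,Z_\alpha b,\qquad \operatorname{div}(a\nabla b)=\sum_\alpha Z_\alpha(aZ_\alpha b).$$
Since they generate isometries, they obey the Leibniz rule on each of the bilinear expressions $ab$, $\nabla a\cdot\nabla b$ and $\operatorname{div}(a\nabla b)$.

For a word $I=(\alpha_1,\dots,\alpha_j)$, write $a_I=Z_{\alpha_1}\cdots Z_{\alpha_j}a$. Leibniz expansions run over subwords $J\subset I$, with complement $I\setminus J$. We use the Sobolev products $\langle a,b\rangle_m=\sum_{|I|\le m}\langle a_I,b_I\rangle$. Note that $\sum_{|I|=j}\|a_I\|_0^2=\langle a,(-\Delta)^ja\rangle$.

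For an integer $q>d/2$, the Sobolev embedding and product inequalities [23] state that
$$\|a\|_\infty\le C\|a\|_q,\qquad \|a_I\,b_J\|_0\le C\|a\|_q\|b\|_q\quad\text{if }|I|+|J|\le q. \tag{9}$$

**Frequencies.** Let $\Pi_\ell$ be the orthogonal projection on $V_\ell$, and let $P_L=\sum_{1\le\ell\le L}\Pi_\ell$. These projections commute with $K$, $\Delta$ and the $Z_\alpha$. The eigenvalues of $-\Delta$ on $V_\ell$ are integers in $[\ell^2/d,\,d\ell^2]$. In particular, $\|a\|_0\le\|\nabla a\|_0$ when $a$ has mean zero.

By homogeneity, $\|a\|_\infty^2\le\dim V_\ell\,\|a\|_0^2$ on $V_\ell$. By duality, $\|\Pi_\ell\mu\|_0^2\le\dim V_\ell$ for every probability measure $\mu$. Finally, $\dim V_\ell\le C(1+\ell)^d$.

## B Main assumptions

The kernel $k$ is symmetric and positive semi-definite, and satisfies the following.

**(A)** It is a function of $x-y$ on the torus, or of $x\cdot y$ on the sphere.

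**(B)** It is of class $C^4$ on $\mathcal X\times\mathcal X$.

**(C)** It is characteristic.

Regard points and gradients as vectors in $\mathbb R^d$ for the lifted torus, or in $\mathbb R^{d+1}$ for the sphere. Let $[a]$ be the supremum over $x\ne y$ of the five quantities
$$|a(x)|,\quad|\nabla a(x)|,\quad\frac{|a(y)-a(x)|}{|y-x|},\quad\frac{|\nabla a(y)-\nabla a(x)|}{|y-x|},\quad\frac{|a(y)-a(x)-\nabla a(x)\cdot(y-x)|}{|y-x|^2}.$$
Then $[a]\le C\|a\|_{C^2}$, and $[a]\le C\|\nabla^2a\|_\infty$ if $a$ has mean zero. By (B), $\mathcal H$ embeds continuously in $C^2$. We fix $\lambda\ge1$ such that $[a]\le\lambda\|a\|_{\mathcal H}$ for all $a\in\mathcal H$.

## C Construction of the flow

*Proof of Proposition 1.* By (B), the velocity field is Lipschitz in the position and in the measure, uniformly in time. The usual fixed point argument for McKean–Vlasov equations gives a unique solution, as in [1, Proposition 1].

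The witness is bounded in $C^4$, so the particle flow consists of $C^3$ diffeomorphisms. The change of variables formula shows that $\nu_t$ is $C^2$ and bounded below. If $\nu_t$ is bounded in $C^r$, then $f_t$ is bounded in $C^{r+4}$, because $K$ commutes with the $Z_\alpha$. The same argument then bounds $\nu_t$ in $C^{r+2}$. Induction gives all spatial derivatives with the stated dependence, and the equation gives smoothness in time. ∎

## D Convergence of the annealed flow

We use the slow time $s=t/T$ and set
$$A=TK,\qquad\rho_s=\nu_{sT},\qquad h_s=Tf_{sT}=A(\rho_s-\mu_s).$$
Equation (1) becomes $\partial_s\rho=\operatorname{div}(\rho\nabla h)$. Primes denote derivatives in $s$.

### D.1 Stability, uniformly in the kernel

**Lemma 8.** *For each integer $m>d/2+1$ there is $p_m=p_m(\mathcal X)$ with the following property. Let $\bar\rho$ be a smooth path, and define*
$$g=A(\bar\rho-\mu_s),\qquad\chi=\operatorname{div}(\bar\rho\nabla g)-\partial_s\bar\rho,\qquad w=\rho-\bar\rho,\qquad u=Aw=h-g.$$
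*Assume that, for some $B\ge2$,*
$$\bar\rho\ge1/B,\qquad\sup_s\|\bar\rho\|_{C^{m+1}}\le B,\qquad\int_0^1\|g\|_{m+2}^2\,ds\le B,$$
$$\omega^2:=\|w(0)\|_m^2+\langle w(0),u(0)\rangle_m+\int_0^1\|\chi\|_m^2\,ds\le e^{-2B^{p_m}}.$$
*Then*
$$\sup_s\big(\|w\|_m^2+\langle w,Aw\rangle\big)+\int_0^1\|u\|_{m+1}^2\,ds\le e^{B^{p_m}}\omega^2 .$$

*Proof.* In this proof, $C\ge1$ denotes constants bounded by a power of $B$ whose exponent depends only on $\mathcal X$ and $m$. None depends on $A$. Put $G=1+\|g\|_{m+2}$.

We work on the maximal initial interval on which $\|w\|_m\le\delta$, where $\delta\le1$ is a negative power of $B$ fixed below. By (9), we may choose $\delta$ so that $1/(2B)\le\rho\le C$ and $\|\rho\|_m\le C$ on this interval. Subtracting the equations for $\rho$ and $\bar\rho$ gives
$$\partial_sw=\operatorname{div}(\bar\rho\nabla u)+\operatorname{div}(w\nabla h)+\chi. \tag{10}$$

**Step 1: the kernel energy.** For $0\le j\le m$, set
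$$E_j=\sum_{|I|=j}\langle w_I,Aw_I\rangle\ge0,\qquad D_j=\sum_{|I|=j}\|\nabla u_I\|_0^2,\qquad D_{-1}=0.$$
The function $u$ has mean zero. By the spectral gap, $D_j$ is nondecreasing in $j$, $\sum_{|I|=j}\|u_I\|_0^2\le D_j$, and $\|u\|_{m+1}^2\le2\sum_{j\le m}D_j$.

Differentiate (10) along $I$ and pair the result with $Aw_I=u_I$. This gives
$$\tfrac12E_j'=\sum_{|I|=j}\Big(\langle u_I,\chi_I\rangle-\sum_{J\subset I}\int\nabla u_I\cdot\big(\bar\rho_J\nabla u_{I\setminus J}+w_J\nabla h_{I\setminus J}\big)\Big).$$
The terms with $\bar\rho_J$ and $J=\emptyset$ contribute at most $-D_j/B$. For $J\ne\emptyset$, we have $\|\bar\rho_J\nabla u_{I\setminus J}\|_0^2\le CD_{j-1}$. By (9), $\|w_J\nabla h_{I\setminus J}\|_0\le C\|w\|_m\|h\|_{m+1}$ for every $J$. Young's inequality yields
$$E_j'+D_j/B\le C_1\big(D_{j-1}+\|w\|_m^2\|h\|_{m+1}^2+\|\chi\|_m^2\big),$$
where $C_1$ is a constant of the same kind as $C$.

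Let $\mathcal E=\sum_{j\le m}(2BC_1)^{m-j}E_j$. In the weighted sum, each term $D_{j-1}$ on the right absorbs half of the corresponding term on the left. Hence
$$\mathcal E'+\frac{\|u\|_{m+1}^2}{4B}\le C\big(\|w\|_m^2\|h\|_{m+1}^2+\|\chi\|_m^2\big).$$
Now use $\|h\|_{m+1}\le\|u\|_{m+1}+G$, and decrease $\delta$ so that $2C\delta^2\le1/(8B)$. We obtain
$$\mathcal E'+\frac{\|u\|_{m+1}^2}{8B}\le C\big(G^2\|w\|_m^2+\|\chi\|_m^2\big). \tag{11}$$

**Step 2: the weighted Sobolev energy.** Rewrite (10) as
$$\partial_sw=\rho\Delta u+\nabla h\cdot\nabla w+\nabla\bar\rho\cdot\nabla u+w\Delta g+\chi .$$
For $|I|\le m$, it follows that $\partial_sw_I=\rho\Delta u_I+\nabla h\cdot\nabla w_I+Y^I$, where
$$Y^I=\sum_{\emptyset\ne J\subset I}\big(\rho_J\Delta u_{I\setminus J}+\nabla h_J\cdot\nabla w_{I\setminus J}\big)+\big(\nabla\bar\rho\cdot\nabla u+w\Delta g+\chi\big)_I .$$
Each product in the sum distributes at most $m-1$ derivatives over a pair $(Z_\alpha\rho,\Delta u)$ or $(Z_\alpha Z_{\alpha'}h,\,Z_{\alpha''}w)$. Since $m-1>d/2$, (9) bounds these products by $C\|\rho\|_m\|u\|_{m+1}$ and $C\|h\|_{m+1}\|w\|_m$ respectively. The last bracket is bounded using the hypothesis on $\bar\rho$ and (9) with $q=m$. As $\|w\|_m\le1$, we get
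$$\|Y^I\|_0\le C\big(\|u\|_{m+1}+G\|w\|_m+\|\chi\|_m\big).$$

Using $\partial_s\rho=\nabla\rho\cdot\nabla h+\rho\Delta h$ and integrating by parts, we find
$$\frac d{ds}\int\frac{w_I^2}{\rho}=2\langle w_I,\Delta u_I\rangle-2\int\frac{w_I^2\,\Delta h}{\rho}+2\int\frac{w_I\,Y^I}{\rho}.$$
Only the first term can contain $m+2$ derivatives of $u$. The weight has cancelled its coefficient $\rho$, so it has a sign:
$$\langle w_I,\Delta u_I\rangle=-\sum_\alpha\langle Z_\alpha w_I,AZ_\alpha w_I\rangle\le0 .$$
For the empty word, this is the sign that makes the entropy decrease when the target is uniform; compare [17].

By (9), $\|\Delta h\|_\infty\le C(\|u\|_{m+1}+G)$. Therefore $\mathcal S=\sum_{|I|\le m}\int w_I^2/\rho$ satisfies
$$\mathcal S'\le C_2\big(\|u\|_{m+1}^2+G^2\|w\|_m^2+\|\chi\|_m^2\big), \tag{12}$$
with $C_2$ again of the same kind as $C$.

**Step 3: conclusion.** Let $\mathcal L=\mathcal S+8B(C_2+1)\mathcal E$. Then $\|w\|_m^2+\langle w,Aw\rangle\le C\mathcal L$ and $\mathcal L(0)\le C\omega^2$. Combining (11) and (12) gives
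$$\mathcal L'+\|u\|_{m+1}^2\le C\big(G^2\mathcal L+\|\chi\|_m^2\big).$$
Since $\int_0^1G^2\le2+2B$, Gronwall's lemma proves the asserted bound on our interval, for a large enough $p_m$. Increase $p_m$ so that $e^{-B^{p_m}}<\delta^2$. Then $\|w\|_m<\delta$ initially and throughout the interval. By continuity, the interval is $[0,1]$. ∎

### D.2 Smooth paths

*Proof of Theorem 2.* Constants now depend on the quantities listed in the theorem. Take
$$g=P_L\phi_s,\qquad\eta=A^{-1}g,\qquad\bar\rho=\mu_s+\eta,$$
where $A$ is inverted on the range of $P_L$. For each fixed $q$,
$$\|g\|_q\le C,\qquad\|g-\phi_s\|_q\le CL^{-r},\qquad\|\eta\|_q+\|\partial_s\eta\|_q\le\frac C{T\kappa(L)}.$$
For small $\theta$, the path $\bar\rho$ therefore satisfies the first three hypotheses of Lemma 8, with $B$ independent of $k$, $T$ and $L$. By (2), its defect is
$$\chi=\operatorname{div}\big(\mu_s\nabla(g-\phi_s)\big)+\operatorname{div}(\eta\nabla g)-\partial_s\eta,$$
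so $\|\chi\|_m\le C\theta$. Also $w(0)=-\eta(0)$ and $u(0)=-g(0)$. Hence $\omega^2\le C\theta$, and the lemma applies when $\theta$ is small.

Finally, $\rho-\mu_s=w+\eta$, $h-\phi_s=u+(g-\phi_s)$, and
$$T\,\mathrm{MMD}^2(\rho,\mu_s)\le2\langle w,Aw\rangle+2\langle\eta,g\rangle .$$
These relations give (6). ∎

*Proof of Corollary 3.* Choose $L=L(T)\to\infty$ slowly enough that $T\kappa(L)\to\infty$. Then $\theta\to0$, and (6) gives the first two claims in (i). If $\kappa(L)\ge cL^{-a}$, the choice $L=T^{1/(a+r)}$ gives $\theta=O(T^{-r/(a+r)})$, and $r$ is arbitrary. For (ii), Gronwall's lemma bounds the distance between the two flow maps by $C\int_0^1\|\nabla h_s-\nabla\phi_s\|_\infty\,ds\le C\sqrt\theta$. ∎

### D.3 Arbitrary targets

For $b\ge0$, define
$$\Gamma_b=\sum_{\ell\ge0}e^{b\ell}\Pi_\ell,\qquad|a|_b=\sum_{\ell\ge0}(2\ell+1)e^{b\ell}\|\Pi_\ell a\|_\infty .$$
For $0<b\le1$ and each fixed $q$,
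$$\|a\|_q\le Cb^{-q}\|\Gamma_ba\|_0. \tag{13}$$
We write $\mathrm{Mul}_a$ for the operator of multiplication by $a$.

*Proof of Theorem 4.* Fix $m=\lfloor d/2\rfloor+2$. The letter $Q\ge1$ denotes numbers bounded by a power of $1/\varepsilon$ whose exponent depends only on $\mathcal X$. These numbers are independent of $\mu$, $k$, $T$ and the cutoff $L$.

We take $L=\varepsilon^{-p_0}$, with $p_0=p_0(\mathcal X)$ chosen last. Thus we may assume that $L$ exceeds any of the finitely many numbers $Q$ below. With $p=(2d+6)p_0$, the hypothesis on $T$ and the monotonicity of $\kappa$ imply
$$T\kappa(L)\ge L^{2d+6}. \tag{14}$$

**Step 1: bounds on the path.** We have $\mu_s\ge\varepsilon^2$. By Appendix A, for $i=0,1,2$,
$$\|\Pi_\ell\partial_s^i\mu_s\|_\infty\le C(1+\ell)^{d+2i}e^{-\varepsilon^2\ell^2/d}.$$
Summing over $\ell$ gives $|\mu_s|_\varepsilon\le Q$ and $\|\Gamma_\varepsilon\partial_s\mu_s\|_0\le Q$. It also gives $\|\partial_s^i\mu_s\|_{C^q}\le Q$ for each fixed $q$.

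By (4) and $\mu_0=1$, the potential $\phi_s$ equals $-\int_0^1(\partial_s\log\mu)_{vs}\,dv$ up to an additive constant. Hence, for each fixed $q$,
$$\|\phi_s\|_q+\|\partial_s\phi_s\|_q\le Q. \tag{15}$$

The function $b\mapsto|\mu_s|_b$ is convex, so $|\mu_s|_b-|\mu_s|_0\le(b/\varepsilon)|\mu_s|_\varepsilon$ for $b\le\varepsilon$. We can therefore fix $b\in[1/Q,\varepsilon]$ such that
$$|\mu_s|_b-|\mu_s|_0\le\varepsilon^2/4\quad\text{for all }s. \tag{16}$$
From now on, write $\tilde a=\Gamma_ba$.

**Step 2: a projected solution.** In the range of $P_L$, solve the ordinary differential equation
$$\partial_s\eta=P_L\big[\operatorname{div}((\mu_s+\eta)\nabla g)-\partial_s\mu_s\big],\qquad g=A\eta,\qquad\eta(0)=0, \tag{17}$$
for as long as $|\eta|_b\le\varepsilon^2/4$. Pairing (17) with $\Gamma_b^2g$ gives
$$\tfrac12\langle\tilde\eta,A\tilde\eta\rangle'=-\sum_\alpha\big\langle Z_\alpha\tilde g,\ \Gamma_b\,\mathrm{Mul}_{\mu_s+\eta}\,\Gamma_b^{-1}Z_\alpha\tilde g\big\rangle-\langle\tilde g,\Gamma_b\partial_s\mu_s\rangle .$$
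By Lemma 9 and (16), the conjugated operator is within $\varepsilon^2/2$ of $\mathrm{Mul}_{\mu_s}$ in operator norm. Since $\mu_s\ge\varepsilon^2$, the right side is at most $-\frac{\varepsilon^2}2\|\nabla\tilde g\|_0^2+Q\|\nabla\tilde g\|_0$. Integration yields
$$\sup_s\langle\tilde\eta,A\tilde\eta\rangle+\int\|\nabla\tilde g\|_0^2\,ds\le Q. \tag{18}$$
Together with (14), this gives
$$\|\tilde\eta\|_0\le QL^{-d-3},\qquad\|\eta\|_\infty\le|\eta|_b\le CL^{d+2}\|\tilde\eta\|_0\le Q/L. \tag{19}$$
For $p_0$ large, the last bound is less than $\varepsilon^2/4$. The solution therefore exists on $[0,1]$, and (18) and (19) hold there.

**Step 3: the defect is exponentially small.** Set $\bar\rho=\mu_s+\eta$, so that $\bar\rho\ge\varepsilon^2/2$. By (13), (18) and (19), the first three hypotheses of Lemma 8 hold with $B\le Q$. In particular, $B$ does not depend on $L$. Moreover, $w(0)=0$ and
$$\chi=\sum_{\ell>L}\Pi_\ell\Big[\sum_\alpha Z_\alpha(\bar\rho Z_\alpha g)-\partial_s\mu_s\Big].$$
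Lemma 9 gives $\|\Gamma_b(\bar\rho Z_\alpha g)\|_0\le|\bar\rho|_b\|\nabla\tilde g\|_0\le Q\|\nabla\tilde g\|_0$. It follows that
$$\|\chi\|_m\le Q\,(1+\|\nabla\tilde g\|_0)\sup_{\ell>L}\ell^{m+1}e^{-b\ell}\le Q\,(1+\|\nabla\tilde g\|_0)\,e^{-bL/2}.$$
Hence $\omega^2\le Qe^{-bL}$. Both $1/b$ and $B^{p_m}$ are at most $Q$, so for $p_0$ large we have $\omega^2\le L^{-2}e^{-2B^{p_m}}$. Lemma 8 and (19) now give
$$\sup_s\|\rho_s-\mu_s\|_\infty\le Q/L,\qquad\int_0^1\|h-g\|_{m+1}^2\,ds\le L^{-2}. \tag{20}$$

**Step 4: identification of the velocity.** Let $y=g-P_L\phi_s$. Equations (2) and (17) give
$$\partial_sA^{-1}y=P_L\operatorname{div}\big(\mu_s\nabla y+\mu_s\nabla(P_L\phi_s-\phi_s)+\eta\nabla g\big)-A^{-1}P_L\partial_s\phi_s .$$
Pair this with $y$, and use (14), (15) and (19):
$$\tfrac12\langle y,A^{-1}y\rangle'\le-\varepsilon^2\|\nabla y\|_0^2+\frac QL(1+\|\nabla g\|_0)\|\nabla y\|_0 .$$
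At $s=0$, we have $\langle y,A^{-1}y\rangle\le Q/L^2$. By Young's inequality and (18), $\int_0^1\|\nabla y\|_0^2\,ds\le Q/L^2$. Consequently, $\int_0^1\|g-\phi_s\|_0^2\,ds\le Q/L^2$.

On the other hand, $\int_0^1\|g-\phi_s\|_{2m+2}^2\,ds\le Q$ by (13), (15) and (18). The interpolation inequality $\|a\|_{m+1}^2\le C\|a\|_0\|a\|_{2m+2}$, the bound (20) and the embedding $H^{m+1}\subset C^2$ yield
$$\int_0^1\|h_s-\phi_s\|_{C^2}^2\,ds\le Q/L .$$

Taking $p_0$ large makes $Q/L\le\varepsilon^2$ here and in (20). This proves the last two claims of the theorem.

For the first claim, $W_2^2$ is at most a constant times the total variation distance, since $\mathcal X$ is bounded. So $\nu_T$ and $e^{\varepsilon^2\Delta}\mu$ are both within $C\varepsilon$ of $\mu^\varepsilon$ in $W_2$. Brownian motion has mean square displacement at most $C\varepsilon^2$ at time $\varepsilon^2$, so $W_2(e^{\varepsilon^2\Delta}\mu,\mu)\le C\varepsilon$. ∎

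### D.4 Lower bound and exact convergence

*Proof of Proposition 5.* Let $L=1/(4\varepsilon)$. Choose $\xi$ with $1\le|\xi|_1\le L$ such that $a(x)=\cos(\xi\cdot x)$ satisfies $Ka=\kappa(L)a$. Then $K(\nu_t-1)=f_t+c(t)\kappa(L)a$ and $|\nabla a|\le L$. For almost every $t$,
$$\frac d{dt}\mathrm{MMD}^2(\nu_t,1)=-2\int\big(\nabla f_t+c(t)\kappa(L)\nabla a\big)\cdot\nabla f_t\,d\nu_t\le-\int|\nabla f_t|^2d\nu_t+\kappa(L)^2L^2 .$$
The squared MMD starts at zero and stays nonnegative. Therefore
$$W_2^2(\nu_T,1)\le T\int_0^T\!\!\int|\nabla f_t|^2\,d\nu_t\,dt\le T^2\kappa(L)^2L^2 .$$
Testing against the 1-Lipschitz function $a/L$ shows that $W_2(\mu,1)\ge1/(2L)=2\varepsilon$. So $W_2(\nu_T,\mu)\le\varepsilon$ forces $T\kappa(L)L\ge\varepsilon$, which is the claim. ∎

*Proof of Corollary 6.* Suppose that $T_1,\dots,T_{j-1}$ have been chosen. By Proposition 1, the density at the start of stage $j$ is bounded below and bounded in each $C^r$, uniformly in $\mu$. The same holds for $e^{\Delta/j}\mu$. Theorem 2 then provides a duration $T_j$, independent of $\mu$, for which the flow stays within $1/j$ of its moving target in $L^1$.

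Throughout stage $j\ge2$, the flow is thus within $1/j+1/(j-1)$ in $L^1$ of a mixture of $e^{\Delta/(j-1)}\mu$ and $e^{\Delta/j}\mu$. These mixtures converge to $\mu$ in $W_2$. ∎

## E The sample-based algorithm

*Proof of Theorem 7.* We first check that, in both cases,
$$\exp\int_0^T[f_t]\,dt\le R,\qquad T\int_0^T[f_t]^2\,dt\le R^2,\qquad\sup_s\|\partial_s\mu_s\|_{L^1}\le R. \tag{21}$$
In slow time, $\int_0^T[f_t]\,dt=\int_0^1[h_s]\,ds$ and $T\int_0^T[f_t]^2\,dt=\int_0^1[h_s]^2\,ds$. In case (i), (6) bounds both in terms of the path alone. In case (ii), Theorem 4 and Lemma 10 bound the first by $C\log^2(1/\varepsilon)$. The other two quantities in (21) are polynomial in $1/\varepsilon$, by Theorem 4 and Step 1 of its proof.

**One step.** Let $t_j=j\gamma$, and let $\bar\nu_j$ be the empirical measure of the points $\bar X^i_{t_j}$. Define
$$D_j^i=X_j^i-\bar X^i_{t_j},\qquad\delta_j^2=\frac1N\sum_i|D_j^i|^2,\qquad\bar f_j=\frac1\gamma\int_{t_j}^{t_{j+1}}f_t\,dt,\qquad c_j=\int_{t_j}^{t_{j+1}}[f_t]\,dt.$$
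By (21), $\sum_jc_j\le\log R$ and $\sum_jc_j^2\le R^2/n$.

Decompose $a_j:=f_{\hat\mu_j,\hat\nu_j}-\bar f_j$ as $a_j=K(\hat\nu_j-\bar\nu_j)+\zeta_j$, where
$$\zeta_j=K(\bar\nu_j-\nu_{t_j})-K(\hat\mu_j-\mu_{j/n})+(f_{t_j}-\bar f_j). \tag{22}$$
An ideal particle moves by at most $c_j$ during step $j$. Its increment therefore differs from $-\gamma\nabla\bar f_j(\bar X^i_{t_j})$ by at most $c_j^2$. The map $\operatorname{pr}$ does not increase distances to points of $\mathcal X$: on the sphere its argument has norm at least one, so it is the projection on the unit ball. Since $\gamma[\bar f_j]\le c_j$, we get
$$|D_{j+1}^i|\le|D_j^i-\gamma\nabla a_j(X_j^i)|+c_j|D_j^i|+c_j^2. \tag{23}$$

Taylor's inequality and the reproducing property give
$$\frac1N\sum_iD_j^i\cdot\nabla a_j(X_j^i)\ge\int a_j\,d(\hat\nu_j-\bar\nu_j)-[a_j]\delta_j^2\ge\langle a_j,a_j-\zeta_j\rangle_{\mathcal H}-\lambda\|a_j\|_{\mathcal H}\,\delta_j^2 .$$
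As $\gamma\lambda^2\le1$, it follows that
$$\begin{aligned}\frac1N\sum_i|D_j^i-\gamma\nabla a_j(X_j^i)|^2&\le\delta_j^2-\gamma\|a_j\|_{\mathcal H}^2+2\gamma\|a_j\|_{\mathcal H}\big(\|\zeta_j\|_{\mathcal H}+\lambda\delta_j^2\big)\\&\le\delta_j^2+2\gamma\|\zeta_j\|_{\mathcal H}^2+2\gamma\lambda^2\delta_j^4 .\end{aligned}$$
If $\delta_j^2\le1/(\lambda^2T)$, the last term is at most $2\delta_j^2/n$. Then (23) gives
$$\delta_{j+1}\le\big(1+\tfrac1n+c_j\big)\big(\delta_j^2+2\gamma\|\zeta_j\|_{\mathcal H}^2\big)^{1/2}+c_j^2 .$$
We have $\delta_0=0$ and $\prod_j(1+\frac1n+c_j)\le3R$. By induction, as long as all earlier $\delta_i^2$ are at most $1/(\lambda^2T)$,
$$\delta_j\le3R\Big[\Big(2\gamma\sum_{i<n}\|\zeta_i\|_{\mathcal H}^2\Big)^{1/2}+\frac{R^2}n\Big]. \tag{24}$$

**The errors.** The first two terms of (22) have mean square norms at most $\lambda^2/N$ and $\lambda^2/M$. For the third term, note that for every $a\in\mathcal H$,
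$$\langle a,\partial_tf_t\rangle_{\mathcal H}=-\int\nabla a\cdot\nabla f_t\,d\nu_t-\frac1T\int a\,\partial_s\mu_s\Big|_{s=t/T}.$$
Hence $\|f_{t_j}-\bar f_j\|_{\mathcal H}\le\lambda(c_j+R/n)$, and these squared norms sum to at most $4\lambda^2R^2/n$. By Markov's inequality, with probability at least $1-\alpha/2$,
$$2\gamma\sum_{i<n}\|\zeta_i\|_{\mathcal H}^2\le\frac{32\lambda^2T}{\alpha\min(N,M)}+\frac{16\lambda^2\gamma^2R^2}T .$$
On this event, the hypotheses bound the right side of (24) by
$$\frac1{\lambda\sqrt T}\Big(3\sqrt{\tfrac{32}{400}}+\tfrac{12}{400}+\tfrac3{400}\Big)<\frac1{\lambda\sqrt T}.$$
The induction therefore continues up to $j=n$, which proves the first claim.

It follows that $\mathrm{MMD}(\hat\nu_n,\bar\nu_n)\le\lambda\delta_n\le T^{-1/2}$. With probability at least $1-\alpha/2$, we also have $\mathrm{MMD}^2(\bar\nu_n,\nu_T)\le2\lambda^2/(\alpha N)\le1/T$. This proves the second claim.

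Finally, in case (i), (6) gives $\mathrm{MMD}^2(\nu_T,\mu)\le C\theta/T\le1/T$, so $\mathcal F(\hat\nu_n)\le9/(2T)$. In case (ii), $\mathrm{MMD}(\nu_T,\mu)\le\lambda W_2(\nu_T,\mu)\le C\lambda\varepsilon$. ∎

The proof also applies if $\hat\mu_j$ is replaced by the exact measure $\mu_{j/n}$. In that case there is no condition on $M$.

## F Connection with neural networks

Let the input $z$ be uniform on $\mathbb S^d$, and let $\psi\in C^4([-1,1])$ be an activation. A distribution $\nu$ of neurons defines the network $\Psi(z,\nu)=\int\psi(z\cdot x)\,d\nu(x)$. A teacher $\mu$ produces the labels $y(z)=\Psi(z,\mu)$. As observed in [1],
$$\tfrac12\mathbb E_z\big(\Psi(z,\nu)-y(z)\big)^2=\mathcal F(\nu)\qquad\text{for}\qquad k(x,x')=\mathbb E_z\big[\psi(z\cdot x)\psi(z\cdot x')\big].$$
This kernel satisfies (A) and (B). By the Funk–Hecke formula, it satisfies (C) exactly when no Gegenbauer coefficient of $\psi$ of positive degree vanishes. One example is $\psi=\exp$.

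Moving the target changes only the labels, and requires no knowledge of the teacher's weights.

- The mixture path gives the labels $(1-s)\Psi(z,\nu_0)+s\,y(z)$.
- The noise path gives the labels $e^{\log(1/s)\Delta}y$, because $\nu\mapsto\Psi(\cdot,\nu)$ commutes with the heat semigroup. For (7), first replace $y$ by $(1-\varepsilon^2)e^{\varepsilon^2\Delta}y+\varepsilon^2\int y$.

With exact targets, (8) is projected gradient descent on the population loss of a network of width $N$, with gradients scaled by $N$. Theorem 7 shows that this training reaches any prescribed loss for every teacher, including teachers with finitely many neurons. If the teacher has a smooth positive density, $n$ steps at width $O(n^2)$ give loss $O(1/n)$. The neurons keep equal fixed output weights and receive no noise, and the activation need not be homogeneous.

## G Auxiliary results

The first lemma is a conjugation estimate of Combes–Thomas type [8].

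**Lemma 9.** *If $|a|_b<\infty$, then in the operator norm of $L^2$,*
$$\|\Gamma_b\,\mathrm{Mul}_a\,\Gamma_b^{-1}\|\le|a|_b,\qquad\|\Gamma_b\,\mathrm{Mul}_a\,\Gamma_b^{-1}-\mathrm{Mul}_a\|\le|a|_b-|a|_0 .$$

*Proof.* By summation, it is enough to treat $a\in V_\ell$. Multiplication by $a$ raises the degree by at most $\ell$ and is self-adjoint. So $\Pi_i\mathrm{Mul}_a\Pi_j=0$ when $|i-j|>\ell$. Thus $\mathrm{Mul}_a$ is the sum of the $2\ell+1$ block diagonals $\sum_j\Pi_{j+q}\mathrm{Mul}_a\Pi_j$ with $|q|\le\ell$. By orthogonality, each has norm at most $\|a\|_\infty$. Conjugation multiplies the $q$-th diagonal by $e^{bq}$. We conclude using $e^{bq}\le e^{b\ell}$ and $|e^{bq}-1|\le e^{b\ell}-1$. ∎

**Lemma 10.** *For the path (7), $\int_0^1[\phi_s]\,ds\le C\log^2(1/\varepsilon)$, where $C$ depends only on $\mathcal X$.*

*Proof.* Put $v_\tau=\varepsilon^2+(1-\varepsilon^2)e^{\tau\Delta}\mu$. By (4) and the substitution $\tau=\varepsilon^2+\log(1/s)$,
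$$\int_0^1[\phi_s]\,ds\le C\int_{\varepsilon^2}^\infty\|\nabla^2\log v_\tau\|_\infty\,d\tau .$$
For $\tau\ge1$, we have $v_\tau\ge1/C$, and the first two derivatives of $v_\tau$ are $O(e^{-\tau})$, uniformly in $\mu$. This range contributes a constant.

For $\tau\le1$, let $p_\tau(x,x')$ be the heat kernel, and let $z=\operatorname{dist}(x,x')/\sqrt\tau$. We use the Gaussian upper bound of [16] and the logarithmic derivative bounds of [12], both valid on $\mathcal X$:
$$p_\tau\le C\tau^{-d/2}e^{-z^2/5},\qquad|\nabla_x^i\log p_\tau|\le C\tau^{-i/2}(1+z)^i\quad(i=1,2).$$
They imply $|\nabla_x^ip_\tau|\le C\tau^{-i/2}(1+z)^ip_\tau$.

Integrate this against $\mu$, and split the integral at $z^2=C'\log(1/\varepsilon)$ for a large constant $C'$. Since $\tau\ge\varepsilon^2$, the far region contributes at most $C\tau^{-i/2}\varepsilon^2$. The near region contributes at most $C(\log(1/\varepsilon)/\tau)^{i/2}e^{\tau\Delta}\mu$. Hence
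$$|\nabla^iv_\tau|\le C\big(\log(1/\varepsilon)/\tau\big)^{i/2}v_\tau\qquad(i=1,2).$$
It follows that $\|\nabla^2\log v_\tau\|_\infty\le C\log(1/\varepsilon)/\tau$. Integrating over $[\varepsilon^2,1]$ proves the lemma. ∎
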